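# Short Proofs of Efficiency and Regret for Doubly Robust Distributionally Robust Off-Policy Evaluation and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallus, Mao, Wang and Zhou (2022) gave doubly robust methods for evaluating and learning policies from logged data under a KL-bounded environment shift. They have two main theorems: their evaluator LDR²OPE is asymptotically linear and semiparametrically efficient, and their learner CDR²OPL has regret $O(N^{-1/2})$ plus a product of nuisance errors. We give short proofs of both. For evaluation, second-moment bounds and one integral identity replace the general theory of localized debiased machine learning. No entropy bound or Donsker class is used. For learning, one covering argument replaces three, and no oracle estimator is introduced. The regret constant falls from 2112 to 872, and the term accounting for the dual variable becomes logarithmic. We state the conventions that the original proofs use implicitly and give examples showing that the theorems fail without them.

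## 1. Introduction

A policy chosen from logged data may be deployed in an environment unlike the one that produced the logs. Distributionally robust off-policy evaluation and learning (DROPE/L) therefore score a policy by its worst expected reward over a KL ball of environments. Kallus et al. (2022), henceforth KMWZ, showed that this can be done at the parametric rate even when the logging propensities are unknown and estimated slowly.

Their proofs are long. The efficiency theorem (their Theorem 3.2) is obtained by checking the hypotheses of an adapted version of the general theorem of Kallus et al. (2024), which itself rests on empirical process theory. The regret theorem (their Theorem 4.3) passes through an oracle estimator and a three-term remainder, using eight lemmas and three chaining arguments.

This paper proves both theorems directly.

1. **Evaluation (Section 3).** The localized regressions are frozen, so they cancel when the estimator is compared at two values of the dual variable $\alpha$. Double robustness is then needed only at the single point $\alpha^\star$. The remaining dependence on $\alpha$ is a Laplace transform, and one integral of standard deviations controls it for all $\alpha>0$.
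2. **Learning (Section 4).** Given the training folds, the fitted scores form a fixed bounded class. We concentrate them around their own means and bound the bias of those means by Cauchy–Schwarz.
3. **Exact statements (Appendix B).** Read literally, the printed theorems omit some conditions that their proofs rely on. We list these after each theorem and give counterexamples to the literal readings.

No lemma of KMWZ and no general theorem on debiased estimation is invoked. Beyond elementary probability and calculus, we use two textbook facts, both also used by KMWZ: the convolution theorem and Dudley's bound. They are stated as Facts C.2 and D.1.

### 1.1. Related Literature

The problem is due to Si et al. (2023), and the KL duality is classical (Hu and Hong, 2013). The doubly robust score and its product-form bias go back to Robins et al. (1994); see Dudík et al. (2011) for bandits. The conditional second-moment argument for cross-fitting is that of Chernozhukov et al. (2018). Our pathwise derivative is the familiar one for a counterfactual mean (Hahn, 1998).

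For evaluation, the closest argument is that of Chernozhukov et al. (2022) for debiased GMM. They separate an identifying moment from its correction term, expand at the true parameter, and prove convergence of the Jacobian, following the classical pattern in Newey and McFadden (1994). We use the same plan. What we add is the observation that LDR²OPE fits it, together with the bound in Lemma C.1(b). That bound gives existence of a root, consistency and linearization at once.

For learning, KMWZ follow the oracle comparison of Athey and Wager (2021) and Zhou et al. (2023). We instead hold the fitted nuisances fixed and account for them at the population level, as in Foster and Syrgkanis (2023). Mandal (2026) uses such a split for a different robust objective, in which only the covariates shift. Xu et al. (2026) extend both KMWZ methods to continuous prices, where kernel smoothing gives slower rates. We know of no earlier proof of the two theorems other than the original.

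## 2. Preliminaries

A state $S$ and potential rewards $R(a)\in[0,1]$, for $a$ in a finite set, are drawn from an environment $\mathbb P_0$. An action $A\sim\pi_0(\cdot\mid S)$ is taken and $R=R(A)$ is recorded. We observe $N$ independent copies $Z_i=(s_i,a_i,r_i)$ of $Z=(S,A,R)$.

**Assumption 2.1.** The potential rewards are independent of $A$ given $S$, and $\pi_0\ge\eta>0$. For some $\omega>0$, the conditional reward laws either have densities at least $\omega$ on $[0,1]$, or are supported on a common discrete set containing $0$ and give each of its points mass at least $\omega$.

Write $P$ for the law of $Z$ and $\|\cdot\|$ for the $L_2(P)$ norm. The symbol $Pg$ means $\int g\,dP$, with any fitted function held fixed.

The sample is split, independently of the data, into a fixed number $K\ge2$ of folds of sizes $n_k$. Averages over fold $k$ and over the whole sample are written $P_k$ and $P_N$. A superscript $(k)$ marks a nuisance fitted without fold $k$. Fitted propensities take values in $[\eta,1]$, as in Appendix D of KMWZ; in Section 3 any positive lower bound will do. Suprema and selections are assumed measurable.

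### 2.1. The Robust Value and Its Dual

For a policy $\pi$, let $Y=R(\pi(S))$. For a radius $\delta>0$, define
$$\mathcal V_\delta(\pi)=\inf\{\mathbb E_Q Y: D_{KL}(Q\,\|\,\mathbb P_0)\le\delta\}.$$
If $\pi$ is stochastic, its randomization is included in the underlying probability space, as the dual formula of KMWZ requires. Suppressing $\pi$ when it is fixed, put
$$u_{j,\alpha}(r)=r^je^{-r/\alpha},\qquad W_j(\alpha)=\mathbb E\,u_{j,\alpha}(Y),\qquad f_j(S,A;\alpha)=\mathbb E[u_{j,\alpha}(R)\mid S,A],$$
$$\phi(\alpha)=-\alpha\log W_0(\alpha)-\alpha\delta,\qquad M(\alpha)=\phi'(\alpha)=-\log W_0(\alpha)-\frac{W_1(\alpha)}{\alpha W_0(\alpha)}-\delta .$$
Both theorems of KMWZ presuppose a positive dual optimizer, that is, a zero $\alpha^\star=\alpha^\star(\pi)>0$ of $M$. We do the same.

**Lemma 2.2.** *We have $M'<0$ on $(0,\infty)$, $\ \mathcal V_\delta(\pi)=\phi(\alpha^\star)=\max_{\alpha>0}\phi(\alpha)$, and $\alpha^\star\le\overline\alpha:=1/\delta$.*

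### 2.2. The Doubly Robust Score

For an outcome transform $u:[0,1]\to[0,1]$, a regression $g\in L_2(P)$ and a propensity $p\ge\eta$, define
$$\Gamma[\pi,u,g,p](s,a,r)=\sum_b\pi(b\mid s)g(s,b)+\frac{\pi(a\mid s)}{p(a\mid s)}\bigl(u(r)-g(s,a)\bigr).$$

**Lemma 2.3.** *Let $f=\mathbb E[u(R)\mid S,A]$, $\Gamma=\Gamma[\pi,u,g,p]$, $\Gamma^\star=\Gamma[\pi,u,f,\pi_0]$ and $w=\pi/\pi_0$. Then $P\Gamma^\star=P[wu]=\mathbb E\,u(Y)$, and*
$$|P(\Gamma-\Gamma^\star)|\le\frac{\|p-\pi_0\|\,\|g-f\|}{\eta^2},\qquad \|\Gamma-\Gamma^\star\|\le\frac{\|p-\pi_0\|}{\eta^2}+\frac{2\|g-f\|}{\eta}.$$

Both lemmas are standard and are proved in Appendix A.

## 3. Doubly Robust DROPE

### 3.1. The Localized Estimator

Fix $\pi$. For each fold, LDR²OPE computes a pilot value $\hat\alpha^{(k)}_{init}$, a propensity $\hat\pi_0^{(k)}$, and estimates $\hat f_j^{(k)}$ of $f_j(\cdot;\hat\alpha^{(k)}_{init})$ for $j=0,1$. It then sets
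$$\hat W_j(\alpha)=\sum_k\frac{n_k}{N}\,P_k\,\Gamma\bigl[\pi,u_{j,\alpha},\hat f_j^{(k)},\hat\pi_0^{(k)}\bigr].$$
Define $\hat\phi$ and $\hat M$ by substituting $\hat W_j$ for $W_j$. The algorithm finds a root $\hat\alpha$ of $\hat M$ and returns
$$\hat\theta=\bigl(\hat\alpha,\hat W_0(\hat\alpha),\hat W_1(\hat\alpha),\hat\phi(\hat\alpha)\bigr)^\top .$$

Write $W_j^\star=W_j(\alpha^\star)$. The target $\theta^\star=(\alpha^\star,W_0^\star,W_1^\star,\mathcal V_\delta(\pi))^\top$ is the unique zero of
$$\Psi(\alpha,x_0,x_1,v)=\Bigl(W_0(\alpha)-x_0,\ \ W_1(\alpha)-x_1,\ \ -\delta-\log x_0-\frac{x_1}{\alpha x_0},\ \ -v-\alpha\log x_0-\alpha\delta\Bigr)^{\!\top}.$$
The Jacobian of $\Psi$ at $\theta^\star$ is
$$J^\star=\begin{bmatrix}
W_1^\star/\alpha^{\star2}&-1&0&0\\
W_2^\star/\alpha^{\star2}&0&-1&0\\
\frac{W_1^\star}{\alpha^{\star2}W_0^\star}&-\frac1{W_0^\star}+\frac{W_1^\star}{\alpha^\star W_0^{\star2}}&-\frac1{\alpha^\star W_0^\star}&0\\
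-\log W_0^\star-\delta&-\alpha^\star/W_0^\star&0&-1
\end{bmatrix}.$$
Finally, let
$$\Gamma_j^\star=\Gamma[\pi,u_{j,\alpha^\star},f_j(\cdot;\alpha^\star),\pi_0],\qquad \psi^\star=(\Gamma_0^\star-W_0^\star,\ \Gamma_1^\star-W_1^\star,\ 0,\ 0)^\top .$$

### 3.2. Asymptotic Theory

Let $\rho_{\pi_0},\rho_f,\rho_\alpha$ be possibly random quantities such that, for all $k$ and $j=0,1$,
$$\|\hat\pi_0^{(k)}-\pi_0\|\le\rho_{\pi_0},\qquad \|\hat f_j^{(k)}-f_j(\cdot;\hat\alpha^{(k)}_{init})\|\le\rho_f,\qquad |\hat\alpha^{(k)}_{init}-\alpha^\star|\le\rho_\alpha .$$

**Assumption 3.1.** Each of the three rates is $o_p(1)$, and $\rho_{\pi_0}(\rho_f+\rho_\alpha)=o_p(N^{-1/2})$.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 3.1. With probability tending to one, $\hat M$ has a largest root. Let $\hat\alpha$ be that root, or any other choice of root with $1/\hat\alpha=O_p(1)$. Then $J^\star$ is invertible and*
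$$\sqrt N(\hat\theta-\theta^\star)=-\frac1{\sqrt N}\sum_{i=1}^N J^{\star-1}\psi^\star(Z_i)+o_p(1)\ \rightsquigarrow\ \mathcal N(0,\Sigma),$$
*where $\Sigma=P[J^{\star-1}\psi^\star\psi^{\star\top}J^{\star-\top}]$. The estimator is regular, and $\Sigma$ is the semiparametric efficiency bound, whether or not $\pi_0$ is known.*

The proof is in Appendix C. This is Theorem 3.2 of KMWZ, with three points made explicit.

- **Sign.** KMWZ print the expansion with a plus sign. Since $J^\star$ is the Jacobian of $\Psi$, the sign is minus. This does not affect $\Sigma$.
- **Consistency of each nuisance.** This is absent from their statement. Their proof requires it, with additional logarithmic factors, through condition (vii) of their Theorem C.3. The product condition alone is insufficient (Example B.1), and the lower bound on fitted propensities cannot be dropped either (Example B.2).
- **Choice of root.** Their proof takes the root found by Newton's method started near $\alpha^\star$. Some choice is needed, because spurious roots occur (Example B.3). Every consistent choice satisfies $1/\hat\alpha=O_p(1)$, so our condition is the weakest possible.

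Since $M(\alpha^\star)=0$, we have $(\alpha^\star/W_0^\star,0,0,-1)J^\star=(0,0,0,1)$. The influence function of the estimated robust value is therefore
$$-\frac{\alpha^\star}{W_0^\star}\,(\Gamma_0^\star-W_0^\star).\tag{1}$$

## 4. Doubly Robust DROPL

### 4.1. The Continuum Learner

Let $\Pi$ be a policy class. The regret of a policy is $\mathcal R_\delta(\pi)=\sup_{\pi'\in\Pi}\mathcal V_\delta(\pi')-\mathcal V_\delta(\pi)$. Put
$$\underline\alpha=\inf_{\pi\in\Pi}\alpha^\star(\pi),\qquad I=[\underline\alpha,\overline\alpha],\qquad L=1/\underline\alpha^2 .$$
Let $\underline W=\omega\min(\underline\alpha,1)/2$ for continuous rewards and $\underline W=\omega$ for discrete rewards.

CDR²OPL fits a regression $\hat f_0^{(k)}(\cdot;\alpha)$ for every $\alpha$ and forms
$$\Gamma^{(k)}_{\pi,\alpha}=\Gamma\bigl[\pi,u_{0,\alpha},\hat f_0^{(k)}(\cdot;\alpha),\hat\pi_0^{(k)}\bigr],\qquad \hat W^{DR}(\pi,\alpha)=\sum_k\frac{n_k}N\,P_k\Gamma^{(k)}_{\pi,\alpha}.$$
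The learned policy $\hat\pi^{DR}$ is a maximizer over $\Pi$ of
$$\hat{\mathcal V}_\delta(\pi)=\sup_{\alpha\in I}\bigl\{-\alpha\log\hat W^{DR}(\pi,\alpha)-\alpha\delta\bigr\},$$
where $-\log x=+\infty$ for $x\le0$.

**Assumption 4.1.** We have $\underline\alpha>0$. For all $k,s,a$, the map $\alpha\mapsto\hat f_0^{(k)}(s,a;\alpha)$ is $[0,1]$-valued and $L$-Lipschitz on $I$.

The weighting estimator proposed by KMWZ is a convex combination of the maps $\alpha\mapsto e^{-r_i/\alpha}$, so it satisfies the second condition.

### 4.2. Regret Bounds

On a list of states, let $d_H(\pi,\pi')$ be the fraction at which the two policies have different action distributions. Let $\mathcal N(\epsilon,\Pi)$ be the largest $\epsilon$-covering number of $\Pi$ under $d_H$ over all finite lists, and let
$$\kappa(\Pi)=\int_0^1\sqrt{\log\mathcal N(t^2,\Pi)}\,dt .$$
Let $\mathrm{Rate}_{\pi_0}(N,\beta)$ and $\mathrm{Rate}^{\mathfrak c}_f(N,\beta)$ be deterministic numbers such that, for every $k$, each of the bounds
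$$\|\hat\pi_0^{(k)}-\pi_0\|\le \mathrm{Rate}_{\pi_0}(N,\beta),\qquad \sup_{\alpha\in I}\|\hat f_0^{(k)}(\cdot;\alpha)-f_0(\cdot;\alpha)\|\le\mathrm{Rate}^{\mathfrak c}_f(N,\beta)$$
holds with probability at least $1-\beta$. KMWZ put the supremum inside the norm, so their rate qualifies. Define
$$B_N=\mathrm{Rate}_{\pi_0}(N,\beta/K)\cdot\mathrm{Rate}^{\mathfrak c}_f(N,\beta/K),$$
$$H=144\Bigl(\kappa(\Pi)+\sqrt{\log(1+L\overline\alpha)}+1\Bigr)+\sqrt{2\log(K/\beta)},\qquad \varepsilon_N=\frac{H\sqrt K}{\eta\sqrt N}+\frac{B_N}{\eta^2}.$$

**Theorem 4.2.** *Suppose Assumptions 2.1 and 4.1. Let $\beta\in(0,1/4)$, and let $N$ be large enough that $\varepsilon_N\le\underline W/2$. With probability at least $1-4\beta$,*
$$\mathcal R_\delta(\hat\pi^{DR})\le\frac{4\overline\alpha\,\varepsilon_N}{\underline W}\le\frac{872\,\overline\alpha\sqrt K}{\underline W\eta\sqrt N}\Bigl(\kappa(\Pi)+\frac{\overline\alpha}{\underline\alpha^2}+\log^{1/2}(K/\beta)\Bigr)+\frac{4\overline\alpha}{\underline W\eta^2}B_N .$$

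The proof is in Appendix D. Theorem 4.3 of KMWZ is the outer inequality with constant 2112 and probability $1-6\beta$. Their sample-size condition implies ours (Remark D.2). Two conventions are again taken from their proof.

- **Range of $\alpha$.** They write the empirical maximum over $\alpha>0$, but their Lemmas D.5 and D.6 analyze it over $I$. For the unrestricted maximum the bound is false, even with exact nuisances (Example B.4). Our proof works for any compact interval in $(0,\infty)$ containing every $\alpha^\star(\pi)$, with its endpoints in place of $\underline\alpha$ and $\overline\alpha$.
- **Fitted regressions.** Their range is imposed at the start of Appendix D of KMWZ, and their Lipschitz property is used in Lemma D.7 there. Without regularity in $\alpha$ the bound is false (Example B.5).

## 5. Concluding Remarks

Both proofs separate the nuisance error from the dependence on the dual variable. In evaluation, the fitted regressions matter at one value of $\alpha$ and cancel from every increment. In learning, the accuracy of the nuisances matters only for the mean of the score, while concentration uses only boundedness and Lipschitz continuity. It remains natural to ask for a data-driven choice of the interval $I$ that preserves the regret bound.

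# Appendices

## A. Preliminary Calculations

*Proof of Lemma 2.2.* Let $dQ_\alpha=e^{-Y/\alpha}\,d\mathbb P_0/W_0(\alpha)$. From $W_j'=W_{j+1}/\alpha^2$ we get $M'(\alpha)=-\alpha^{-3}\operatorname{Var}_{Q_\alpha}(Y)$. This is negative, because a constant $Y$ would give $M\equiv-\delta$, which has no zero. Hence $\alpha^\star$ maximizes $\phi$.

For any $Q$ in the KL ball,
$$0\le D_{KL}(Q\,\|\,Q_{\alpha^\star})=D_{KL}(Q\,\|\,\mathbb P_0)+\mathbb E_QY/\alpha^\star+\log W_0(\alpha^\star),$$
so $\mathbb E_QY\ge\phi(\alpha^\star)$. Equality holds at $Q=Q_{\alpha^\star}$, whose divergence from $\mathbb P_0$ is $M(\alpha^\star)+\delta=\delta$. Finally, $0\le Y\le1$ gives $0\le\phi(\alpha^\star)\le1-\alpha^\star\delta$. ∎

*Proof of Lemma 2.3.* For every $g$ we have $\sum_b\pi(b\mid S)g(S,b)=\mathbb E[wg\mid S]$. Hence $P\Gamma^\star=P[wf]=P[wu]$, which equals $\mathbb E\,u(Y)$ by unconfoundedness. With $\hat w=\pi/p$,
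$$\Gamma-\Gamma^\star=(\hat w-w)(u-f)+\mathbb E[w(g-f)\mid S]-\hat w(g-f).$$
The first term has mean zero, so $P(\Gamma-\Gamma^\star)=P[(w-\hat w)(g-f)]$. Now use $|\hat w-w|\le\eta^{-2}|p-\pi_0|$, $\ |u-f|\le1$ and $0\le w,\hat w\le\eta^{-1}$. Cauchy–Schwarz gives the first bound and the triangle inequality gives the second. ∎

## B. Degeneracy Without the Stated Conventions

Nothing in this appendix is used in the proofs of the theorems.

All the examples share one model. The state is uniform on $[0,1]$, and there are two actions with $\pi_0\equiv1/2$. Rewards are independent of the state: $R(1)$ is uniform, and $R(2)$ has density $1+\tau(2r-1)$ with $0<\tau<1$. The class $\Pi$ consists of the two constant policies, and the policy to be evaluated is action 1.

As $\alpha\to0$ we have $W_0\asymp\alpha$ and $W_1=O(\alpha^2)$, so $M\to+\infty$. As $\alpha\to\infty$ we have $M\to-\delta$. Thus both dual optimizers exist. Since $(1-\tau)W_0(1,\alpha)\le W_0(2,\alpha)<W_0(1,\alpha)$,
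$$0<\mathcal V_\delta(2)-\mathcal V_\delta(1)\le-\overline\alpha\log(1-\tau).$$
Let $N_b$ count the observations with action $b$. With exact propensities and a constant regression $c$, the doubly robust estimate for action $b$ is
$$\frac2N\sum_{i:a_i=b}u(r_i)+\Bigl(1-\frac{2N_b}N\Bigr)c.\tag{2}$$

**Example B.1 (product rate alone).** Take exact propensities and $\hat f_j=0$, so the product of rates is zero. The linearization in Appendix C then applies with $wu_{j,\alpha^\star}$ in place of $\Gamma_j^\star$. Here $wu_{0,\alpha^\star}=\Gamma_0^\star+(w-1)W_0^\star$, the two summands are uncorrelated, and $\operatorname{Var}w=1$. By (1), the asymptotic variance of the estimated value exceeds the bound by $\alpha^{\star2}$.

**Example B.2 (unclipped propensities).** Take exact nuisances and pilots, except that $\hat\pi_0(1\mid s)=N^{-2}$ for $s\le1/N$. Assumption 3.1 holds. With probability bounded away from zero, exactly one observation has $s_i\le1/N$, and it satisfies $a_i=1$ and $e^{-r_i/\alpha^\star}>(1+W_0^\star)/2$. Then $\hat W_0$ is of order $N$ on a fixed neighborhood of $\alpha^\star$, so $\hat\theta$ is inconsistent.

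**Example B.3 (spurious roots).** Take exact nuisances and pilots, so $c=W_j^\star$ in (2). If $N_1<N/2$, both $\hat W_j$ are positive and have positive limits as $\alpha\to0$. Hence $\hat M(\alpha)\to-\infty$ as $\alpha\to0$. Since $\hat M(\alpha^\star/2)\to_pM(\alpha^\star/2)>0$, there is a root below $\alpha^\star/2$ with probability at least $1/2-o(1)$.

**Example B.4 (unrestricted dual variable).** Take exact nuisances and odd $N$, so $c=W_0(b,\alpha)$ in (2). Consider the more frequent action $b$. As $\alpha\to0$, the first term of (2) is exponentially small in $1/\alpha$, while the second is negative and of order $\alpha$. As $\alpha\to\infty$, their sum tends to 1. So $\hat W^{DR}(b,\cdot)$ has a largest zero $\alpha_0>0$, and the objective tends to $+\infty$ as $\alpha\downarrow\alpha_0$.

For the other action, (2) is at least $e^{-1/\alpha}$, so the objective is at most 1. The unrestricted learner therefore picks the more frequent action. For every odd $N$, it suffers the fixed regret $\mathcal V_\delta(2)-\mathcal V_\delta(1)$ with probability $1/2$.

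**Example B.5 (irregular regressions).** Take exact propensities, so $B_N=0$, and the exact regression for action 2. Write $\alpha^\star=\alpha^\star(1)$ and $W_0^\star=W_0(1,\alpha^\star)$. Choose distinct $\alpha_m\in I$ tending to $\alpha^\star$, and let the sets $E_m$ list every finite union of rational intervals infinitely often. Put
$$\hat f_0(s,1;\alpha_m)=\tfrac12+\tfrac12W_0^\star\,\mathbf 1\{s\in E_m\},$$
and use the value $1/2$ at all other $\alpha$.

For infinitely many $m$, the set $E_m$ contains exactly those $s_i$ with $a_i=1$. Along these $m$, the limit of $\hat W^{DR}(1,\alpha_m)$ is $\frac34W_0^\star+o_p(1)$. Hence $\hat{\mathcal V}_\delta(1)\ge\mathcal V_\delta(1)+\alpha^\star\log(4/3)-o_p(1)$, whereas $\hat{\mathcal V}_\delta(2)\to_p\mathcal V_\delta(2)$. For small $\tau$, the learner picks the worse action with probability tending to one.

## C. Proofs for LDR²OPE

Let $\Delta_j=\hat W_j-W_j$, and let $\mathcal F_k$ be the information used to fit the nuisances for fold $k$. By conditional Markov, if $X_N\ge0$ and $\mathbb E[X_N\mid\mathcal F_k]=o_p(1)$, then $X_N=o_p(1)$.

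**Lemma C.1.** *For $j=0,1$:*

*(a) $\Delta_j(\alpha^\star)=(P_N-P)\Gamma_j^\star+o_p(N^{-1/2})$.*

*(b) There is a random variable $\xi_j=o_p(1)$ such that $|\Delta_j(\alpha)-\Delta_j(\alpha^\star)|\le\xi_j\,|1/\alpha-1/\alpha^\star|$ for all $\alpha>0$.*

*Proof.* (a) We have $|\partial_\alpha u_{j,\alpha}|\le1/(e\alpha)$. So on the event $\hat\alpha^{(k)}_{init}\ge\alpha^\star/2$, whose probability tends to one,
$$\|\hat f_j^{(k)}-f_j(\cdot;\alpha^\star)\|\le\rho_f+\rho_\alpha/\alpha^\star .$$
Let $D_k=\Gamma[\pi,u_{j,\alpha^\star},\hat f_j^{(k)},\hat\pi_0^{(k)}]-\Gamma_j^\star$. Fold $k$ is independent of $\mathcal F_k$, so Lemma 2.3 and Assumption 3.1 give
$$\mathbb E\bigl[n_k(P_kD_k)^2\mid\mathcal F_k\bigr]\le\|D_k\|^2+N(PD_k)^2=o_p(1).$$
Thus $\sum_k(n_k/N)P_kD_k=o_p(N^{-1/2})$, which is (a).

(b) Let $\hat w=\pi/\hat\pi_0^{(k)}$ on fold $k$. The fitted regressions do not depend on $\alpha$, so they cancel from the difference:
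$$\Delta_j(\alpha)-\Delta_j(\alpha^\star)=\int_{1/\alpha}^{1/\alpha^\star}\Bigl(P_N[\hat wR^{j+1}e^{-tR}]-P[wR^{j+1}e^{-tR}]\Bigr)dt .$$
Since $r^{j+1}e^{-tr}=\int_t^\infty r^{j+2}e^{-xr}dx$, the integrand is bounded in absolute value, for every $t\ge0$, by
$$\xi_j:=P_N|\hat w-w|+\int_0^\infty\bigl|(P_N-P)[wR^{j+2}e^{-xR}]\bigr|\,dx .$$
The first term is $o_p(1)$, because $\mathbb E[P_k|\hat w-w|\mid\mathcal F_k]\le\rho_{\pi_0}/\eta^2$. For the second, note that $r^{j+2}e^{-xr}\le\min(1,x^{-2})$ on $[0,1]$. Bounding mean absolute deviations by standard deviations, its expectation is at most
$$\frac1{\eta\sqrt N}\int_0^\infty\min(1,x^{-2})\,dx=\frac2{\eta\sqrt N}.\qquad∎$$

For the efficiency claim we use the following standard criterion (van der Vaart, 1998, Theorems 25.20 and 25.21, and Lemma 25.23).

**Fact C.2.** *Let $\mathcal H$ be a linear space of bounded mean-zero functions such that, for each $h\in\mathcal H$, the law $dP^t=(1+th)\,dP$ lies in the model for small $|t|$. Suppose $\frac{d}{dt}\theta(P^t)|_{t=0}=P[h\chi]$ for all $h\in\mathcal H$, where the coordinates of $\chi$ belong to $\mathcal H$. Then, relative to these paths, $\chi$ is the efficient influence function, and $\mathcal N(0,P\chi\chi^\top)$ is the optimal limit in the convolution and local asymptotic minimax theorems. Any estimator that is asymptotically linear with influence function $\chi$ is regular and efficient.*

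*Proof of Theorem 3.2.*

**Consistency.** Fix $0<c<\alpha^\star$. Lemma C.1 gives $\sup_{\alpha\ge c}|\Delta_j(\alpha)|=o_p(1)$. Since $W_0\ge e^{-1/c}$ on $[c,\infty)$, it follows that $\sup_{\alpha\ge c}|\hat M-M|=o_p(1)$.

Let $0<\epsilon<\alpha^\star-c$. As $M$ is strictly decreasing, with probability tending to one the continuous function $\hat M$ is positive on $[c,\alpha^\star-\epsilon]$ and negative on $[\alpha^\star+\epsilon,\infty)$. Its roots in $[c,\infty)$ then form a nonempty compact set within $\epsilon$ of $\alpha^\star$. So the largest root exists and is consistent. Since $c$ can be arbitrarily small, any root with $1/\hat\alpha=O_p(1)$ is consistent too. Hence $\hat\theta\to_p\theta^\star$.

**Invertibility.** The curve $\vartheta(\alpha)=(\alpha,W_0(\alpha),W_1(\alpha),\phi(\alpha))^\top$ satisfies $\Psi(\vartheta(\alpha))=(0,0,M(\alpha),0)^\top$. Differentiating gives
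$$J^\star\vartheta'(\alpha^\star)=(0,0,M'(\alpha^\star),0)^\top .$$
Rows 1, 2 and 4 of $J^\star$ are linearly independent, so their common kernel is the line spanned by $\vartheta'(\alpha^\star)$. Row 3 does not vanish on that line, since $M'(\alpha^\star)<0$. Thus $J^\star$ is invertible.

**Linearization.** The definition of $\hat\theta$ gives the exact identity
$$\Psi(\hat\theta)=-\bigl(\Delta_0(\hat\alpha),\Delta_1(\hat\alpha),0,0\bigr)^\top .$$
Expand the left side at $\theta^\star$ and apply Lemma C.1 to the right side:
$$J^\star(\hat\theta-\theta^\star)=-P_N\psi^\star+o_p(N^{-1/2})+o_p(|\hat\theta-\theta^\star|).$$
Since $J^\star$ is invertible and $P_N\psi^\star=O_p(N^{-1/2})$, this gives first $\hat\theta-\theta^\star=O_p(N^{-1/2})$ and then the stated expansion. The central limit theorem gives the normal limit.

**Efficiency.** Let $h$ be bounded with $Ph=0$, and write $h_S=\mathbb E[h\mid S]$ and $h_{SA}=\mathbb E[h\mid S,A]$. For small $|t|$, the law $dP^t=(1+th)\,dP$ is the observed law of a model satisfying Assumption 2.1 with slightly smaller positive constants. To see this, draw the potential rewards independently of $A$ given $S$, from the conditional reward laws of $P^t$.

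The propensity under $P^t$ is $\pi_0(1+th_{SA})/(1+th_S)$. Its moments are therefore
$$W_j^t(\alpha)=P\Bigl[(1+th)\,\frac{1+th_S}{1+th_{SA}}\,w\,u_{j,\alpha}\Bigr].$$
These are smooth in $(t,\alpha)$, and
$$\partial_tW_j^t(\alpha^\star)\big|_{t=0}=P[(h+h_S-h_{SA})\,w\,u_{j,\alpha^\star}]=P[h\Gamma_j^\star].$$
Apply the implicit function theorem to $\Psi$ with $W_j^t$ in place of $W_j$. By Lemma 2.2 the resulting zero is $\theta(P^t)$, and
$$\frac d{dt}\theta(P^t)\Big|_{t=0}=P[h\chi],\qquad\chi=-J^{\star-1}\psi^\star .$$
The coordinates of $\chi$ are bounded and have mean zero, so Fact C.2 applies.

If $\pi_0$ is known, restrict to those $h$ with $h_{SA}=h_S$, which leave the propensity unchanged. The coordinates of $\chi$ have this property, so the bound is the same. ∎

## D. Proof of the Regret Guarantee

We use Dudley's bound in the following form.

**Fact D.1.** *Let $\mathcal G$ be a class of functions with values in $[-1,1]$. Suppose that under every empirical measure it can be covered by $C(x)$ balls of $L_2$ radius $x$. For the empirical measure $P_n$ of $n$ independent draws, with probability at least $1-2\beta$,*
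$$\sqrt n\,\sup_{g\in\mathcal G}|(P_n-P)g|\le48\int_0^\infty\sqrt{\log C(x)}\,dx+\sqrt{2\log(1/\beta)} .$$

This is Corollary 13.2 of Boucheron et al. (2013), combined with symmetrization and the bounded differences inequality, applied to $\mathcal G$ and $-\mathcal G$. Their constant 12 is doubled once by symmetrization and once by passing from packing numbers to covering numbers.

*Proof of Theorem 4.2.*

**Concentration.** Fix $k$ and condition on the nuisances for fold $k$. Write $p=\hat\pi_0^{(k)}(a\mid s)\in[\eta,1]$. Then $\Gamma^{(k)}_{\pi,\alpha}(s,a,r)=\sum_b\pi(b\mid s)\gamma_b$, where
$$\gamma_a=\frac{e^{-r/\alpha}}p-\Bigl(\frac1p-1\Bigr)\hat f_0^{(k)}(s,a;\alpha),\qquad\gamma_b=\hat f_0^{(k)}(s,b;\alpha)\quad(b\ne a).$$
Each $\eta\gamma_b$ lies in $[-1,1]$ and is $2L$-Lipschitz in $\alpha\in I$. The same therefore holds for $g_{\pi,\alpha}:=\eta\Gamma^{(k)}_{\pi,\alpha}$. Separating the states where two policies differ from those where they agree gives, for any empirical measure $Q$,
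$$\|g_{\pi,\alpha}-g_{\pi',\alpha'}\|^2_{L_2(Q)}\le4\,d_H(\pi,\pi')+4L^2|\alpha-\alpha'|^2 .$$

For $0<t\le1$, combine a Hamming $t^2$-cover of $\Pi$ with a grid on $I$ of spacing $t/L$. This covers the class at radius $3t$ with at most $\mathcal N(t^2,\Pi)(1+L\overline\alpha)/t$ functions. At larger radii one function suffices. Since $\int_0^1\sqrt{\log(1/t)}\,dt\le1$, the entropy integral is at most
$$3\Bigl(\kappa(\Pi)+\sqrt{\log(1+L\overline\alpha)}+1\Bigr).$$
By Fact D.1, outside an event of probability $2\beta/K$,
$$\sup_{\pi\in\Pi,\,\alpha\in I}\bigl|(P_k-P)\Gamma^{(k)}_{\pi,\alpha}\bigr|\le\frac H{\eta\sqrt{n_k}} .$$

**Bias.** By Lemma 2.3 and the definition of the rates, outside a further event of probability $2\beta/K$,
$$\sup_{\pi\in\Pi,\,\alpha\in I}\bigl|P\Gamma^{(k)}_{\pi,\alpha}-W_0(\pi,\alpha)\bigr|\le B_N/\eta^2 .$$
Average over the folds and use $\sum_k\sqrt{n_k}\le\sqrt{KN}$. With probability at least $1-4\beta$,
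$$\sup_{\pi\in\Pi,\,\alpha\in I}\bigl|\hat W^{DR}(\pi,\alpha)-W_0(\pi,\alpha)\bigr|\le\varepsilon_N.\tag{3}$$

**Regret.** We have $W_0\ge\underline W$ on $\Pi\times I$. In the discrete case, $W_0\ge\mathbb P_0(Y=0)\ge\omega$. In the continuous case, put $m=\min(\underline\alpha,1)$. Then $e^{-r/\alpha}\ge1-r/m$, so $W_0\ge\omega\int_0^m(1-r/m)\,dr=\omega m/2$.

On the event (3), both $W_0$ and $\hat W^{DR}$ are at least $\underline W/2$, so their logarithms differ by at most $2\varepsilon_N/\underline W$. Since $\alpha^\star(\pi)\in I$, Lemma 2.2 yields
$$|\hat{\mathcal V}_\delta(\pi)-\mathcal V_\delta(\pi)|\le2\overline\alpha\,\varepsilon_N/\underline W\qquad\text{for all }\pi\in\Pi .$$
As $\hat\pi^{DR}$ maximizes $\hat{\mathcal V}_\delta$, its regret is at most twice this.

For the second inequality of the theorem, put $x=L\overline\alpha$ and $\ell=\log^{1/2}(K/\beta)\ge1$. From $\sqrt{\log(1+x)}\le(1+x)/2$ we get
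$$H\le144\,\kappa(\Pi)+72x+216+\sqrt2\,\ell\le218\bigl(\kappa(\Pi)+x+\ell\bigr),\tag{4}$$
and $4\cdot218=872$. ∎

**Remark D.2.** The sample-size condition of KMWZ, their Assumption D.1, requires
$$\frac{\sqrt K}{\eta\sqrt N}\Bigl(384\bigl(\kappa(\Pi)+\max(x,1)\bigr)+8\ell\Bigr)+\frac{B_N}{\eta^2}\le\frac{\underline W}4 .$$
This is the last display of that assumption. Its earlier displays omit the factor $N^{-1/2}$ on the logarithmic term, which only makes them more restrictive. By the first inequality in (4), the left side is at least $\varepsilon_N$. Theorem 4.2 therefore applies whenever their condition holds.
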